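# Interacting Markov Chain Monte Carlo Methods Can Converge Where Mean Field Particle Methods Fail

Claude

*Autonomous unpublished manuscript*

**Abstract**

We exhibit a nonlinear measure-valued equation which an interacting Markov chain Monte Carlo algorithm solves at the rate $n^{-1/2}$, with Gaussian fluctuations, and for which the mean field particle method is not consistent. It is a Vlasov equation in any dimension $d\ge 8$, with a smooth compactly supported solution on the time interval $[0,1]$. The pair force is translation invariant, independent of time and integrable, but it is neither odd nor a gradient. Newton's equations with independent initial data almost surely have classical solutions. Yet, along a sequence of population sizes, all the mass escapes to infinite velocity. For $d\geq 9$ the force belongs to $L^q$ for every $1\le q<2d/(d+1)$. Hence square integrability, which is known to imply propagation of chaos in all dimensions, cannot be replaced in all dimensions by an $L^q$ condition with $q<2$.

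**Key words:** Interacting Markov chain Monte Carlo methods, mean field particle systems, propagation of chaos, Vlasov equation, singular forces, central limit theorem.

**AMS Subject Classification:** Primary 60K35, 65C35; Secondary 60F05, 35Q83, 82C22.

## 1 Introduction

### 1.1 Nonlinear measure-valued equations and their particle approximations

There are two general ways of simulating the solution of a nonlinear measure-valued equation. A mean field particle method fixes a population size and lets all the particles interact with one another [6; 17]. An interacting Markov chain Monte Carlo method (i-MCMC) generates the samples one at a time, each of them interacting with the occupation measure of earlier samples [1; 4; 7].

The second method can be refined without being restarted, and Bercu, Del Moral and Doucet [1] computed the price of this property. In their central limit theorem, the variance created $l$ levels below the target is multiplied by $\binom{2l}{l}$, whereas the corresponding factor for the mean field method is one. For these regular models, i-MCMC is thus never asymptotically more accurate. This leaves a basic question: is there an equation that i-MCMC solves and the mean field method does not?

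We answer it within the classical family of Vlasov equations. The mean field method is then Newton's $N$-body system with a pair force $K$, and its consistency is the propagation of chaos property. This property is known for Lipschitz forces [2; 8], mildly singular forces [14] and bounded forces [15]. Bresch, Duerinckx and Jabin [3, Theorem 1.1] proved it for every force which is locally square integrable and bounded at infinity, as long as the Vlasov solution is regular. Their theorem holds in all dimensions and requires no symmetry, sign or potential structure. Several classes of more singular forces have since been treated [10; 11], including the three-dimensional repulsive Coulomb force for short times [20]. With a vanishing velocity diffusion, forces bounded by $|x|^{-\gamma}$ with $\gamma<(d+1)/2$ are covered in [16].

The Vlasov equation has smooth local solutions as soon as $K\in L^1$, so one could hope that these results extend to all integrable forces. We show that they do not. To our knowledge, this is the first example in which propagation of chaos fails for Newton's equations with an integrable force, independent initial data and a smooth Vlasov solution. For $d\ge8$, the i-MCMC algorithm with the same force satisfies a central limit theorem.

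The failure is caused by two particles which capture each other and then act as a Maxwell demon. They measure the positions of all the other particles and accelerate them one after another. This requires feedback, since the demon must first be influenced by a particle and then act on it. The i-MCMC interaction goes in one direction only and excludes such loops.

The two methods are defined in section 1.2, and the theorems are stated in section 2. Section 3 reduces the divergence theorem to a perturbation statement for smooth forces. Its probabilistic part is proved in section 4 and its deterministic part in section 5. Section 6 contains the proof of the central limit theorem. Three technical lemmas are proved in the appendix.

### 1.2 Description of the two methods

Let $K\in L^1(\mathbb R^d;\mathbb R^d)$ be smooth outside a closed Lebesgue null set $\Sigma$, and let $f_0$ be a smooth compactly supported probability density on $\mathbb R^{2d}$. The Vlasov equation is
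$$\partial_tf+v\cdot\nabla_xf+(K*f_t)\cdot\nabla_vf=0,\qquad K*f_t(x)=\int K(x-x')f_t(x',v')\,dx'dv'. \tag{1.1}$$
A *regular solution* is a smooth compactly supported solution on $[0,1]$ starting from $f_0$.

Let $S$ be the space of continuous paths $\omega=(x_t,v_t)_{0\le t\le1}$. A measure $\mu$ on $S$ creates the field
$$E_\mu(t,x)=\int K(x-x_t)\,\mu(d\omega).$$
Let $\Phi(\mu)$ be the law of the solution of $\dot X=V$, $\dot V=E_\mu(t,X)$ with initial density $f_0$, whenever this solution exists. The law $\pi$ of the characteristics of a regular solution satisfies
$$\Phi(\pi)=\pi .$$

The mean field method with $N$ particles is
$$\dot X^i=V^i,\qquad \dot V^i=\frac1N\sum_{j\ne i}K(X^i-X^j),\qquad 1\le i\le N. \tag{1.2}$$
The i-MCMC method generates the paths $Z^n=(X^n,V^n)$, $n\ge0$, successively. The path $Z^0$ is a free motion, and
$$\dot X^n=V^n,\qquad \dot V^n=\frac1n\sum_{0\le p<n}K(X^n-X^p),\qquad n\ge1. \tag{1.3}$$
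In both cases the initial states are independent with density $f_0$. We put
$$\eta_n=\frac1{n+1}\sum_{0\le p\le n}\delta_{Z^p},\qquad \eta_{-1}=0 .$$
Given the earlier paths, $Z^n$ has law $\Phi(\eta_{n-1})$. This is the sampling rule of [1], applied on path space. Physical time takes the place of the level index, and each sample keeps its own past. Diffusive systems of this form are studied under the name of sequential propagation of chaos by Du, Jiang and Li [9].

We say that (1.2) or (1.3) is *well posed* if, almost surely, it has a classical solution on $[0,1]$ along which all the arguments of $K$ stay outside $\Sigma$. This solution is then unique.

### 1.3 Notation and conventions

We write $\|\cdot\|_q$ for the $L^q$ norm. In the construction of the counterexample, we put $m=d-3$ and split the space variable as
$$x=(s,r,z)\in\mathbb R\times\mathbb R^2\times\mathbb R^m,\qquad \xi=(r,z).$$
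Each factor is identified with a subspace of $\mathbb R^d$. We denote by $e$ the unit vector of the $s$ axis and by $u$ a fixed unit vector of the $z$ space. The *differences* of a configuration are the vectors $x_i-x_j$, over all ordered pairs $i\ne j$.

A dot is a derivative in time, and a prime on a function of $s$ is a derivative in $s$. The letter $c$ denotes an absolute constant. The dependence of the constants $C$ is specified in each section.

## 2 Divergence and fluctuation theorems

For the counterexample, we take any smooth probability density $f_0$ such that
$$\operatorname{supp}f_0\subset\{|x|\le1,\ |v-x|\le 1/8\},\qquad f_0(e/2,e/2)>0,\qquad f_0(-e/2,-e/2)>0. \tag{2.1}$$
It describes an expanding cloud. We also set
$$q_d=\min\Big(\frac{2d}{d+1},\frac{d-3}{3}\Big),\qquad \Sigma_0=\{e,-e\}\cup\{x:\ z=-10u,\ |(s,r)|\le10\}.$$
Thus $q_7=4/3$, $q_8=5/3$, and $q_d=2d/(d+1)$ for $d\ge9$.

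**Theorem 2.1.** *Let $d\ge7$ and assume (2.1). There is a force $K:\mathbb R^d\to\mathbb R^d$ with the following properties.*

1. *It belongs to $L^q$ for every $1\le q<q_d$, is smooth outside $\Sigma_0$, and tends to zero at infinity.*
2. *Equation (1.1) has a unique regular solution. The system (1.2) is well posed for every $N$, and so is (1.3).*
3. *There is a sequence $N_k\to\infty$ such that, in the system (1.2) with $N=N_k$,*
$$\lim_{k\to\infty}\mathbb P\Big(\text{at least }N_k-2\text{ particles satisfy }|V^i_t|\ge k\text{ for all }t\in[1/k,1]\Big)=1 .$$

*In particular, for every $t\in(0,1]$, the empirical measure of (1.2) at time $t$ converges vaguely to zero in probability along $(N_k)$. It does not converge to $f_t$.*

Since $q_d\to2$, no exponent smaller than $2$ can replace the one in [3, Theorem 1.1] in all dimensions. The exponent $2d/(d+1)$ is also the integrability threshold of $|x|^{-(d+1)/2}$, the endpoint of the range treated in [16].

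Our force is neither odd nor a gradient. The theorem makes no claim about Hamiltonian systems, about dimensions $d\le6$, or about exponents in $[q_d,2)$ for a fixed $d$.

To describe the i-MCMC fluctuations, let $\Theta_{t,t'}$ be the characteristic flow of a regular solution $f$, from time $t$ to time $t'$. An *observable* is a function on $S$ given in the form
$$\varphi(\omega)=\int b_t(\omega_t)\,\nu(dt),\qquad |\varphi|:=\int\|b_t\|_{C^1}\,\nu(dt)<\infty,$$
where $\nu$ is a finite positive measure on $[0,1]$ and $b$ is jointly measurable. An example is $b(\omega_t)$, for a fixed time $t$ and $b\in C^1_b$. The first order operator of $\Phi$ at $\pi$ is
$$D\varphi(\omega)=\int_0^1\!\!\int K(x-x_t)\cdot J_\varphi(t,x)\,dx\,dt,$$
where
$$J_\varphi(t,x)=-\int_{[t,1]}\nu(dt')\int b_{t'}(\Theta_{t,t'}(x,v))\,\nabla_vf_t(x,v)\,dv .$$

**Theorem 2.2.** *Let $d\geq1$, let $K$ and $f_0$ be as in section 1.2, and suppose that $K\in L^q$ for some $q\in(3/2,2)$. Assume that (1.1) has a regular solution and that (1.3) is well posed. Then the random fields $\sqrt n\,(\eta_n-\pi)$, indexed by the observables, converge in the sense of finite dimensional distributions to a centered Gaussian field $U$ with*
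$$\mathbb E\big(U(\varphi)U(\psi)\big)=\sum_{k,l\ge0}\binom{k+l}{k}\operatorname{Cov}_\pi(D^k\varphi,D^l\psi). \tag{2.2}$$

The diagonal coefficients in (2.2) are those of [1]. The logarithmic weights which produce them also appear in the fluctuation analysis of sequential diffusions by Wang and Zhao [19].

As $q_d>3/2$ for $d\ge8$, the two theorems give the announced separation.

**Corollary 2.3.** *Let $d\ge8$, and let $f_0$ and $K$ be as in Theorem 2.1. The i-MCMC estimate of every observable has an error of order at most $n^{-1/2}$ in probability, while the mean field particle method is inconsistent at every time $t\in(0,1]$.*

## 3 Proof of the divergence theorem

The force is a sum of small smooth perturbations, each designed for one population size. Throughout sections 3 to 5, we assume $d\ge7$ and (2.1).

**Definition 3.1.** *A force $K\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ is admissible if*

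- *$K\cdot e\ge0$ everywhere, and $K\cdot e=0$ unless $|z+10u|\le1$;*
- *$K$ vanishes on $\mathscr Q=\{z\cdot u\ge5,\ |z|\le200\}$;*
- *$K$ vanishes in a neighborhood of $e$ and of $-e$.*

Let $\Sigma_\delta$ be the closed $\delta$-neighborhood of $\Sigma_0$.

**Proposition 3.2.** *Let $K^\circ$ be admissible, $1\le q<q_d$ and $0<\delta<1$. There exist $N\ge1/\delta$ and an admissible force $K^+$ such that:*

1. *$\|K^+-K^\circ\|_1+\|K^+-K^\circ\|_q\le\delta$;*
2. *$K^+-K^\circ$ is supported in $\Sigma_\delta\cup\{|x|\ge1/\delta\}$, and is bounded by $\delta$ outside $\Sigma_\delta$;*
3. *with probability at least $1-\delta$, in the system (1.2) with force $K^+$, at least $N-2$ particles satisfy $V^i_t\cdot e\ge1/\delta$ for all $t\ge\delta$.*

The proof occupies sections 4 and 5. We also need a standard existence result, proved in the appendix.

**Lemma 3.3.** *There is $\delta_0\in(0,1)$, depending on $f_0$, such that (1.1) has a unique regular solution whenever $\|K\|_1\le\delta_0$.*

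**Proof of Theorem 2.1:** Fix exponents $1\le q(k)\uparrow q_d$ and start from $K_0=0$. Suppose that the admissible force $K_{k-1}$ and the integers $N_1,\dots,N_{k-1}$ have been chosen. Consider the finitely many systems (1.2) and (1.3) with force $K_{k-1}$ and at most $k+N_1+\dots+N_{k-1}$ particles.

Each of them has a global smooth flow. Since $\Sigma_0$ has codimension $m\ge2$, the initial data for which a difference meets $\Sigma_0$ during $[0,1]$ form a null set. Indeed, they lie in a finite union of smooth images of sets whose dimension is smaller than that of the phase space. The differences therefore remain in a random compact subset of $\mathbb R^d\setminus\Sigma_0$.

Choose $\delta_k\le\delta_{k-1}/2$ so small that, with probability at least $1-2^{-k}$, no difference in these systems enters $\Sigma_{\delta_k}\cup\{|x|\ge1/\delta_k\}$ during $[0,1]$. Call this event $\mathscr E_k$. Proposition 3.2, applied to $K_{k-1}$, $q(k)$ and $\delta_k$, provides $N_k$ and $K_k$.

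Outside $\Sigma_0$, the sequence $(K_k)$ is locally stationary. Let $K$ be its limit, extended by zero on $\Sigma_0$. By interpolation, $\|K_k-K_{k-1}\|_q\le\delta_k$ for $1\le q\le q(k)$. Together with assertion 2 of the proposition, this proves the first assertion of the theorem. Moreover $\|K\|_1\le\delta_0$, so Lemma 3.3 applies.

On $\mathscr E_k$, the solutions with force $K_{k-1}$ also solve the equations with force $K$, and they avoid $\Sigma_0$. Letting $k\to\infty$ proves that each system is well posed. Finally, on $\mathscr E_{k+1}$, the $N_k$-particle systems with forces $K_k$ and $K$ coincide. As $\delta_k\le1/k$, the event in the third assertion has probability at least $1-\delta_k-2^{-k-1}$. ∎

## 4 Close encounters

We fix $K^\circ$, $q$ and $\delta$ as in Proposition 3.2. The perturbation will have no effect until some difference enters a flat cylinder
$$\mathscr C=\{\sigma\le s\le\sigma+2\beta\ell,\ |\xi|\le(1+2c_0\beta)\ell\},\qquad \ell=(M/N^2)^{1/(d-1)}. \tag{4.1}$$
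Here $\sigma$ is close to one, $M$ is large, $\beta$ is small, and $c_0\ge1$ is the absolute constant in (5.6) below.

**Definition 4.1.** *A configuration of $N$ particles is ready if all positions and velocities have norm at most $3/2$, and if there are two particles $A,B$ with the following properties. The other particles are called passive.*

1. *$s_A-s_B=\sigma$, $\ |\xi_A-\xi_B|\le(1+\beta)\ell$, and $w:=(v_A-v_B)\cdot e\in[1/2,2]$.*
2. *No difference of passive particles is within $4\ell$ of $\sigma e$.*
3. *No passive particle is within $4\ell$ of the lines $x_A+n\sigma e+\mathbb Ru$, $n\in\{-2,-1,0,1\}$.*

**Proposition 4.2.** *There exist $\sigma\in(1,1+\delta/2)$, with $K^\circ$ vanishing near $\pm\sigma e$, and $M\geq1$ with the following property. For all sufficiently small $\beta$, and then all sufficiently large $N$, the system (1.2) with force $K^\circ$ satisfies, with probability at least $1-\delta/2$:*

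- *it reaches a ready configuration at a time $t_*\le\delta/2$;*
- *before $t_*$, all positions have norm at most $3/2$ and no difference belongs to $\mathscr C$.*

**Proof:** In this proof, the constants $C$ do not depend on $M,\beta,N$.

Let $f^\circ$ be the smooth Vlasov solution with force $K^\circ$. Let $(\bar X^i,\bar V^i)$ be its characteristics, started from the initial states of the particles. They are independent. We use the classical coupling argument [17]. By Gronwall's lemma, the maximal distance on $[0,1]$ between particles and characteristics is at most
$$C\max_i\int_0^1\Big|\frac1N\sum_{j\ne i}K^\circ(\bar X^i_t-\bar X^j_t)-K^\circ*f_t^\circ(\bar X^i_t)\Big|\,dt .$$
Each integral has twelfth moment $O(N^{-6})$. With probability tending to one, the maximal distance is therefore at most $N^{-2/5}$. This is $o(\ell)$, because $d\ge7$.

Choose $t_0\in(0,\delta/2]$ so small that positions and velocities change by at most $1/100$ on $[0,t_0]$, in both systems. They then have norm at most $3/2$. By admissibility, no force has a component along $e$ during this interval. The $s$ coordinates thus move freely and are the same in both systems. By (2.1), a difference whose $s$ coordinate visits $[1,1.1]$ has velocity along $e$ in $[1/2,2]$.

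Take $\sigma\in(1,1.05)$. We say that $(i,j)$ *crosses* at $(t,\xi)$ if $\bar X^i_t-\bar X^j_t=(\sigma,\xi)$. A pair crosses at most once in $[0,t_0]$, and the density of its crossing point is the flux
$$\Psi(t,\xi)=\int|(v-v')\cdot e|\,f^\circ_t(x+(\sigma,\xi),v)\,f^\circ_t(x,v')\,dx\,dv\,dv'.$$
This function is bounded and continuous. We fix $\sigma<1+\delta/2$ so close to one that $K^\circ$ vanishes near $\pm\sigma e$ and $\Psi(0,0)>0$. This is possible by (2.1).

Call a crossing *central* if $t\le t_0$ and $|\xi|\le\ell$, and let $\mathcal N$ be the number of central crossings. For large $N$, we have $M/C\le\mathbb E\mathcal N\le CM$. Given one of the two trajectories, the same flux computation bounds the probability of a central crossing by $C\ell^{d-1}$. Disjoint pairs being independent, we get
$$\operatorname{Var}\mathcal N\le2\,\mathbb E\mathcal N+CN^3\ell^{2(d-1)},\qquad \mathbb P(\mathcal N=0)\le C/M+o(1).$$

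We exclude three further events by first moment bounds.

(a) Some pair crosses in $[0,t_0]$ with $\ell<|\xi|\le(1+(2c_0+13)\beta)\ell$. This has probability at most $CM\beta$.

(b) Some initial difference is within $3\ell$ of $\sigma e$. This has probability at most $CN^2\ell^d=o(1)$.

(c) At the time of a central crossing of some pair $(A,B)$, the characteristics violate condition 2 or 3 of Definition 4.1, with $5\ell$ in place of $4\ell$. Given this pair, the other positions are independent, with bounded and compactly supported densities. The probability is therefore at most $CM(N^2\ell^d+N\ell^{d-1})=o(1)$.

Choose $M$ large, then $\beta$ small, then $N$ large, so that the total excluded probability is at most $\delta/2$. On the remaining event, let $t_*$ be the time of the first central crossing. The particle configuration is ready at $t_*$.

Suppose that a difference belongs to $\mathscr C$ at a time $t<t_*$. Its $s$ coordinate, which is affine in time, equals $\sigma$ at some $t'\in[t-4\beta\ell,t]$. Relative speeds are at most $3$, so $t'<0$ would imply (b). Hence $t'\ge0$, and the pair crosses at $t'$ with $|\xi|\le(1+(2c_0+13)\beta)\ell$. Since (a) is excluded, the crossing is central. This contradicts the definition of $t_*$. ∎

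## 5 A two-particle demon

### 5.1 Introduction

We begin with an informal description. In the relative position $x_A-x_B=(s,r,z)$, the three components have different roles.

- The coordinate $s$ increases at constant speed and serves as a clock.
- The component $z$ is confined by a very stiff linear force. The relative position then lies in a set of very small volume, on which large forces cost little in $L^q$.
- The component $r$ is a memory. It is first brought almost to rest at zero. A weak force exerted by the passive particles then writes their approximate positions into it.

Since $K$ need not be odd, $A$ and $B$ can give each other a common acceleration, which depends on the clock and on the memory. We use it to bring each passive particle in turn into a small region where $A$ exerts a strong force along $e$.

Two facts on linear oscillators are needed. For a vector-valued function $y$ of time and $\rho>0$, put
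$$\mathcal A_\rho(y)=\big(|y|^2/\rho+\rho|\dot y|^2\big)^{1/2}.$$
The first fact is a form of adiabatic invariance, close to the Courant–Snyder invariant [5].

**Lemma 5.1.** *Let $\rho$ be a positive smooth function on $[t_1,t_2]$, with $\sup|\dot\rho|\le b$ and $\int|\ddot\rho|\le b$ for some $b\le1$. If $\ddot y=-y/\rho^2+F$, then for $t\in[t_1,t_2]$,*
$$\mathcal A_\rho(y)(t)\le(1+cb)\,\mathcal A_\rho(y)(t_1)+c\int_{t_1}^t\rho^{1/2}|F| .$$

The second fact damps the memory at the expense of $z$, by an amount which does not depend on the clock speed. It is an instance of the non-Hermitian geometric phase of Garrison and Wright [12]. Let $\Lambda=\operatorname{diag}(I_2,4I_m)$.

**Lemma 5.2.** *Let $\sigma_0<\sigma_1$ and $\kappa,C_0>0$. There exist a constant $C$ and a smooth family of invertible matrices $P(s)$, $s\in[\sigma_0,\sigma_1]$, equal to the identity near both endpoints, with the following property. Let $\rho_0\in(0,1]$ and $w\in[1/2,2]$, and suppose that*
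$$\ddot\xi=-\rho_0^{-2}P(s)\Lambda P(s)^{-1}\xi+F,\qquad s=\sigma_0+wt,\qquad |F|\le C_0,$$
*with $\mathcal A_{\rho_0}(\xi)\le1$ at $s=\sigma_0$. Then $\mathcal A_{\rho_0}(\xi)\le C$ throughout, and $\mathcal A_{\rho_0}(r)\le\kappa+C\rho_0^{1/2}$ at $s=\sigma_1$.*

Both lemmas are proved in the appendix.

### 5.2 Definition of the perturbation

We set
$$K^+=K^\circ+K^{\rm k}+K^{\rm s}+K^{\rm g}.$$
The three new terms are called the kick, the sensor and the guide.

After $\sigma$ and $M$, the parameters are chosen in the order
$$\beta,\quad N,\quad (L,Q),\quad\varepsilon,\quad\alpha,\quad\theta,\quad\rho_0. \tag{5.1}$$
The numbers $N,L,Q$ are large and the others are small. Each requirement on a parameter will involve only earlier ones.

Put $C_0=2(\|K^\circ\|_\infty+1)$. We take $\beta\le1/20$ so small that $\mathscr C$ lies within $1.2\,\ell$ of $\sigma e$. We take $N\ge1/\delta$ so large that $3\beta\ell C_0\le1/2$ and $K^\circ$ vanishes on $\pm\mathscr C$. We choose $L$ so that $L/4-300-1/\delta$ exceeds the radius of the support of $K^\circ$, and an integer $Q\ge2mN/\delta$. Finally, we set
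$$\tau=\frac{\varepsilon}{200\,Q},\qquad \sigma_j=\sigma+\beta\ell+j\tau\quad(0\le j\le4),$$
and require $8\tau\le\beta\ell$ and $\theta<\tau$.

**The kick.** Let $\chi_1(s,r)$ be a smooth cutoff equal to one on the ball of radius $5$ and supported in the ball of radius $10$. Let $\chi_2(z)$ be a similar cutoff with radii $m$ and $2m$. All cutoffs take values in $[0,1]$. Define
$$K^{\rm k}(x)=H\,\chi_1(s,r)\,\chi_2\Big(\frac{z+10u}{\varepsilon}\Big)\,e,\qquad H=\frac{4N^2(\delta^{-1}+2)}{\tau}. \tag{5.2}$$

**The sensor.** Consider the $Q$ grids of cubes of side $\varepsilon$ in $\mathbb R^m$ whose vertex sets are
$$\varepsilon\mathbb Z^m+\frac{i\varepsilon}{Q}(1,\dots,1),\qquad 0\le i<Q .$$
We define a force for each grid, with the same parameters (5.1), and select one grid at the end.

Number by $n=0,1,2,\dots$ the finitely many cubes within distance $4$ of the segment $[L/4,4L]\,u$. Choose a smooth function $h:\mathbb R^m\to\mathbb R^2$, supported in their union and proportional to $\alpha$, such that
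$$h=\alpha\,(N^n,1)$$
at all points of cube $n$ which are at distance at least $\varepsilon/(8Q)$ from its boundary. Define
$$K^{\rm s}(x)=s\,\chi_1(s,r)\,(0,h(z),0).$$
We take $\alpha$ small enough that $|K^{\rm s}|\le\delta$.

If $N-2$ points lie in the cubes numbered $n_1,\dots,n_{N-2}$, we call
$$\bar h=\frac\alpha N\sum_j(N^{n_j},1)$$
their *code*. The expansion of $\sum_jN^{n_j}$ in base $N$ shows that the code determines the occupied cubes. There are finitely many codes, and they all have the same positive second coordinate. Hence the compact segments
$$\{w^{-2}\bar h:\ 1/2\le w\le2\} \tag{5.3}$$
are pairwise disjoint. On each of them, $w$ is a smooth function of the second coordinate.

**The common acceleration.** Let $\Gamma$ be a smooth function of $s$ with values in $[0,L]\,u$, such that
$$\Gamma=0\ \text{ for }s\le\sigma_0,\qquad \Gamma=Lu\ \text{ on }[\sigma_1,\sigma_2],\qquad \Gamma=40u\ \text{ for }s\ge\sigma_2+\theta .$$

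For a code $\bar h$ and $w\in[1/2,2]$, we associate with each occupied cube, of center $o$, the *target*
$$w^{-2}(L-40)u+10u-o. \tag{5.4}$$
Choose a curve $\gamma_{\bar h,w}(s)$ in $\mathbb R^m$, smooth in $(s,w)$, as follows. It vanishes up to a point slightly beyond $\sigma_3$, and is constant from a point slightly before $\sigma_4$. In between, it visits all the targets along straight segments, and rests at each of them on an $s$-interval of length $\tau/(2N)$.

Since the segments (5.3) are disjoint, there is a function $a^\sharp\in C_c^\infty((\sigma_3,\sigma_4)\times\mathbb R^2;\mathbb R^m)$ such that
$$a^\sharp(s,w^{-2}\bar h)=w^2\gamma''_{\bar h,w}(s)$$
for all codes and all $w\in[1/2,2]$. This function is fixed before $\theta$.

Let $R$ vanish for $s\le\sigma_1$ and satisfy $R''(s)=s\,1_{[\sigma_1,\sigma_2]}(s)$. It is affine and positive for $s\geq\sigma_2$. We define
$$a(x)=\Gamma''(s)+a^\sharp\big(s,r/R(s)\big),$$
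the last term being zero outside $(\sigma_3,\sigma_4)$.

**The guide.** We define a smooth matrix function $\Omega(s)$, acting on $\xi$ and vanishing for $s\le\sigma$.

- On $[\sigma,\sigma_0]$, let $\Omega=\iota\rho^{-2}\Lambda$. Here $\rho$ is smooth and convex, with $\rho(\sigma)=\beta^2\ell$, $-2\beta\le\rho'\le0$, and $\rho=\rho_0$ near $\sigma_0$. The cutoff $\iota$ rises from $0$ to $1$ on $[\sigma,\sigma+\rho_0]$.
- On $[\sigma_0,\sigma_1]$, let $\Omega=\rho_0^{-2}P\Lambda P^{-1}$, where $P$ is given by Lemma 5.2 with $\kappa=\theta^{3/2}/2$.
- For $s\ge\sigma_1$, let $\Omega=\operatorname{diag}(\tilde\iota\tilde\rho^{-2}I_2,\,4\rho_0^{-2}I_m)$. Here $\tilde\rho$ is smooth and convex, equals $\rho_0$ near $\sigma_1$, and has slope in $[0,1/2]$. On $[\sigma_1+\theta/2,\sigma_1+\theta]$, it takes values in $[\theta/8,\theta]$, and the cutoff $\tilde\iota$ decreases from $1$ to $0$.

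For $x$ near $\sigma e$, we put
$$K^{\rm g}(x)=N\chi(x)\,a(x),\qquad K^{\rm g}(-x)=N\chi(x)\,\big(a(x)+\Omega(s)\xi\big),$$
and we put $K^{\rm g}=0$ elsewhere. This force is orthogonal to $e$.

The smooth cutoff $\chi$ is chosen last. It equals one on the compact set $\mathscr T=\mathscr T_1\cup\mathscr T_2$ and is supported in a sufficiently small neighborhood of it, where
$$\mathscr T_1=\Big\{\sigma\le s\le\sigma_0,\ |\xi|\le(1+c_0\beta)\,\ell\,\big(\rho(s)/\beta^2\ell\big)^{1/2}\Big\},$$
$$\mathscr T_2=\Big\{\sigma_0\le s\le\sigma_4,\ |r|\le\ell,\ |z|\le C_*\rho_0^{1/2},\ |\Omega(s)\xi|\le C_*\rho_0^{-3/2}\Big\}.$$
The constant $C_*$ is determined in the next proof and does not depend on $\rho_0$. For small $\rho_0$, the guide is supported in $\mathscr C\cup(-\mathscr C)$.

### 5.3 The motion from a ready configuration

**Proposition 5.3.** *If the parameters (5.1) are successively taken small or large enough, the following holds for every ready configuration. For all but at most $mN$ of the $Q$ grids, the solution of (1.2) with force $K^+$ gives every passive particle a velocity $v\cdot e\ge1/\delta$ within a time $3\beta\ell$.*

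**Proof:** We study an auxiliary system in which some forces are deleted, and then check that the deleted forces vanish along its solution. Write $y=x_A-x_B=(s,r,z)$. The accelerations in the auxiliary system are as follows.

- A passive particle $j$ is subject to $N^{-1}\sum_{i\ne j}K^\circ(x_j-x_i)$. Once $s\ge\sigma_0$, it is also subject to $N^{-1}\big(K^{\rm k}(x_j-x_A)+K^{\rm k}(x_j-x_B)\big)$.
- The particle $A$ is subject to $a(y)$, and $B$ to $a(y)+\Omega(s)\xi$.
- As long as $s\le\sigma_2+\theta$, each $i\in\{A,B\}$ is also subject to the component orthogonal to $e$ of $N^{-1}\sum_{j\text{ passive}}(K^\circ+K^{\rm s})(x_i-x_j)$.

Thus $\dot s=w$. We follow the system until $s=\sigma_4$, which takes a time at most $3\beta\ell$. The relative motion satisfies
$$\ddot\xi=-\Omega(s)\xi+F,\qquad |F|\le C_0. \tag{5.5}$$

*Step 1: slow motions.* The force $K^\circ$ changes the passive velocities by at most $1/2$. The kick acts along $e$ for a time at most $8\tau$. It causes a displacement at most $64H\tau^2/N$, which tends to zero with $\varepsilon$. Hence each passive particle moves by at most $7\beta\ell$, and the components of its velocity orthogonal to $e$ have norm at most $2$.

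Likewise, $x_A$ is the sum of a motion of speed at most $2$ and of the double time integral of $a(y)$.

*Step 2: capture.* On $[\sigma,\sigma+\rho_0]$, the coefficients of (5.5) stay bounded as $\rho_0\to0$. For small $\rho_0$, we therefore have $|\xi|\le(1+2\beta)\ell$, $|\dot\xi|\le4$ and $\rho\ge(1-\beta)\beta^2\ell$ on this interval.

On the rest of $[\sigma,\sigma_0]$, apply Lemma 5.1 with $b=4\beta$, to $r$ with the function $\rho$ and to $z$ with the function $\rho/2$. The time integral of $|F|$ is at most one. Marking the values at $s=\sigma+\rho_0$ by the index "in", we get
$$|r|\le\big(\rho/\rho_{\rm in}\big)^{1/2}\big((1+c\beta)|r_{\rm in}|+c\beta^2\ell\big),$$
and the same bound for $z$. Consequently, for an absolute constant $c_0$,
$$|\xi|\le(1+c_0\beta)\,\ell\,(\rho/\beta^2\ell)^{1/2}\qquad\text{on }[\sigma,\sigma_0]. \tag{5.6}$$
Thus $y\in\mathscr T_1$. The lemma also gives $\mathcal A_{\rho_0}(\xi)\le c\,\ell^{1/2}/\beta$ at $s=\sigma_0$, which is at most one for large $N$.

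Let $z_i^0$ be the $z$ coordinate of particle $i$ when $s=\sigma_0$. For passive $j$, set
$$\zeta_j=z_A^0-z_j^0+w^{-2}Lu .$$
Up to this time all differences have norm at most $4$, so the sensor has not acted. Hence the $\zeta_j$ do not depend on the grid.

Each coordinate of each $\zeta_j$ is at distance less than $\varepsilon/(2Q)$ from at most one point of $(\varepsilon/Q)\mathbb Z$. After discarding at most $mN$ grids, we may assume that
$$\text{each }\zeta_j\text{ is at distance at least }\varepsilon/(2Q)\text{ from the boundary of its cube.} \tag{5.7}$$
From now on, the slow motions of Step 1 change $z_A-z_j$ by at most $32\tau\le\varepsilon/(6Q)$.

*Step 3: clearing the memory.* By Lemma 5.2, $\mathcal A_{\rho_0}(\xi)$ is bounded on $[\sigma_0,\sigma_1]$, uniformly in $\rho_0$. For small $\rho_0$, we also have $\mathcal A_{\rho_0}(r)\le\theta^{3/2}$ at $\sigma_1$. By Lemma 5.1, $\mathcal A_{\rho_0}(z)$ remains bounded up to $\sigma_4$, uniformly in $\rho_0$. In particular $|z_A-z_B|\le C_*\rho_0^{1/2}$ on $[\sigma_0,\sigma_4]$, for a suitable $C_*$.

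In the rest of the proof, the constants $C$ and $O(\cdot)$ are independent of $\theta$ and $\rho_0$.

On $[\sigma_1,\sigma_1+\theta/2]$, Lemma 5.1 with $b=1$ gives $\mathcal A_{\tilde\rho}(r)\le C\theta^{3/2}$. At the end of this interval, we deduce that
$$|r|/\theta+|\dot r|\le C\theta. \tag{5.8}$$
The interval $[\sigma_1+\theta/2,\sigma_1+\theta]$ lasts a time at most $\theta$, during which $|\ddot r|\le64|r|/\theta^2+C_0$. By Gronwall's lemma, (5.8) persists up to $\sigma_1+\theta$.

*Step 4: measurement.* On $[\sigma_1+\theta,\sigma_2]$, the double time integral of $a$ equals $w^{-2}Lu$. Hence $z_A-z_j$ is within $\varepsilon/(6Q)$ of $\zeta_j$. By (5.7), for small $\rho_0$,
$$h(z_A-z_j)=h(z_B-z_j)=h(\zeta_j).$$
The passive particles are out of the range of $K^\circ$, as seen from $A$ and $B$. Therefore
$$\ddot r=\frac1N\sum_{j\text{ passive}}\big((s_A-s_j)-(s_B-s_j)\big)h(\zeta_j)=s\,\bar h,$$
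where $\bar h$ is the code of the points $\zeta_j$.

On $[\sigma_2,\sigma_2+\theta]$ we have $|\ddot r|\le C_0$, and afterwards $\ddot r=0$. Together with (5.8), this yields
$$r=w^{-2}R(s)\,\bar h+O(\theta)\qquad\text{on }[\sigma_1+\theta,\sigma_4]. \tag{5.9}$$
In particular $|r|\le\ell$ if $\alpha$ and then $\theta$ are small.

The bounds on $\mathcal A$ in Step 3, together with (5.8), give $|\Omega(s)\xi|\le C_*\rho_0^{-3/2}$ on $[\sigma_0,\sigma_4]$, after enlarging $C_*$ independently of $\rho_0$. They also give $|r|\le\ell$ on $[\sigma_0,\sigma_1+\theta]$. Thus $y\in\mathscr T_2$ on $[\sigma_0,\sigma_4]$.

*Step 5: acceleration of the passive particles.* By (5.9), we have $a(y)=w^2\gamma''_{\bar h,w}(s)+O(\theta)$ for $s\ge\sigma_2+\theta$. Integrating twice, we obtain, for small $\theta$,
$$\big|z_A-z_j-\big(z_A^0-z_j^0+40w^{-2}u+\gamma_{\bar h,w}(s)\big)\big|\le\varepsilon\qquad\text{on }[\sigma_2+\theta,\sigma_4]. \tag{5.10}$$

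Let $o$ be the center of the cube containing $\zeta_j$. When $\gamma_{\bar h,w}$ rests at the corresponding target (5.4), the inner bracket in (5.10) equals $\zeta_j-o+10u$. It follows that $|z_j-z_A+10u|\le m\varepsilon$. The $(s,r)$ component of $x_j-x_A$ has norm at most $4$, so that
$$K^{\rm k}(x_j-x_A)=He .$$
This lasts a time at least $\tau/(4N)$, and no force has a negative component along $e$. The final velocity of $j$ therefore satisfies
$$v_j\cdot e\ge-\frac32+\frac{H\tau}{4N^2}\ge\frac1\delta .$$

*Step 6: the deleted forces vanish.* Differences of passive particles have norm at most $4$, so $K^{\rm k}$ and $K^{\rm s}$ vanish on them. They stay outside $\pm\mathscr C$, by Step 1 and condition 2 of Definition 4.1.

We have $y\in\mathscr T$ throughout. Thus $K^\circ$, $K^{\rm k}$ and $K^{\rm s}$ vanish at $\pm y$, and $K^{\rm g}$ gives exactly the prescribed interaction between $A$ and $B$.

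Finally, let $x$ be $x_A-x_j$ or $x_B-x_j$, with $j$ passive.

- While $s\le\sigma_0$, we have $|x|\le4$, so $K^{\rm k}(-x)=0$.
- While $s\le\sigma_2+\theta$, the particle $A$ stays within $6\beta\ell$ of the line of direction $u$ through its starting point, and $B$ is within $1.2\,\ell$ of $x_A-\sigma e$. If $x\in\pm\mathscr C$, then $j$ started within $(2.4+13\beta)\ell<4\ell$ of one of the lines in Definition 4.1. This is excluded, so $K^{\rm g}(\pm x)=0$.
- After $\sigma_2+\theta$, (5.10) shows that the $z$ component of $x$ is within distance $1$ of the convex hull of the points $\zeta+40w^{-2}u$ and $\zeta+10u$, $|\zeta|\le4$. Hence $x\in\mathscr Q$. All four terms of $K^+$ vanish at $x$, and $K^{\rm g}(-x)=0$.
- At all times $x\cdot u\ge-4$. Therefore $K^\circ(x)\cdot e=0$, $K^{\rm k}(x)=0$ and $K^{\rm s}(-x)=0$.

Since $K^{\rm s}$ is orthogonal to $e$, these observations cover all the deleted forces. The auxiliary solution thus solves (1.2) with force $K^+$, and we conclude by uniqueness. All the estimates are uniform over ready configurations and over the finitely many grids. ∎

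### 5.4 Proof of Proposition 3.2

We first estimate the three new terms in $L^p$, for $p\in\{1,q\}$.

By (5.2), $\|K^{\rm k}\|_p\le C\varepsilon^{m/p-1}$ with $C$ independent of $\varepsilon$. This tends to zero with $\varepsilon$. The norm of $K^{\rm s}$ tends to zero with $\alpha$.

By the choice of $\chi$, it is enough to estimate the guide on $\pm\mathscr T$. On $\mathscr T_1$ we have $a=0$. Put $\lambda=\rho(s)/(\beta^2\ell)\le1$. The section of $\mathscr T_1$ at $s$ has volume at most $C\ell^{d-1}\lambda^{(d-1)/2}$, and on this section $|\Omega\xi|\le C\ell^{-1}\lambda^{-3/2}$. Here $C$ depends only on $d$ and $\beta$. Since $d-1\ge3p$, (4.1) gives
$$\int_{\mathscr T_1}|N\Omega\xi|^p\le CN^p\ell^{d-p}=CM^{p/2}\,\ell^{\,d-p(d+1)/2}.$$
As $p<2d/(d+1)$, this tends to zero when $N\to\infty$, uniformly in all later parameters.

The set $\mathscr T_2$ has volume $O(\rho_0^{m/2})$, and $a$ does not depend on $\rho_0$. Hence
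$$\int_{\mathscr T_2}N^p\big(|a|+|\Omega\xi|\big)^p=O\big(\rho_0^{(m-3p)/2}\big).$$
As $p<m/3$, this tends to zero with $\rho_0$. This proves assertion 1.

For small $\ell$ and $\varepsilon$, the guide and the kick are supported in $\Sigma_\delta$. The sensor is bounded by $\delta$ and supported in $\{z\cdot u>200+1/\delta\}$. This proves assertion 2. Among the new terms, only the kick has a component along $e$, and this component is nonnegative. The guide is supported in $\{|s|\ge\sigma\}$, so it vanishes near $\pm e$. No new term meets $\mathscr Q$. Thus $K^+$ is admissible.

On the event of Proposition 4.2, the systems with forces $K^\circ$ and $K^+$ coincide up to $t_*$, for every grid. By Proposition 5.3, the fraction of grids for which the acceleration then fails is at most $mN/Q\le\delta/2$. Averaging over the grids, we find one for which it succeeds with probability at least $1-\delta$.

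For large $N$, the acceleration is completed by time $t_*+3\beta\ell\le\delta$. Since $K^+\cdot e\ge0$, each $V^i_t\cdot e$ is nondecreasing, whatever happens afterwards. This proves assertion 3. ∎

## 6 Proof of the central limit theorem

We work under the assumptions of Theorem 2.2. The constants $C$ depend only on $K$, $q$ and $f$.

The definition of $J_\varphi$ gives
$$\|J_\varphi(t,\cdot)\|_{C^1}\le C\int_{[t,1]}\|b_{t'}\|_{C^1}\,\nu(dt').$$
Since $K\in L^1$, the function $D\varphi$ is an observable whose measure $\nu$ is Lebesgue measure. Iterating the estimate, we get
$$|D^l\varphi|\le C^l|\varphi|/l!. \tag{6.1}$$

In [1], the expansion of $\Phi$ has a quadratic remainder. We replace it by a remainder of order $q$ in the field error.

**Lemma 6.1.** *Let $\mu=\eta_{n-1}$ with $n\ge0$. Put $G=E_\mu-E_\pi$ and $\epsilon=\int_0^1\|G_t\|_q\,dt$. Almost surely, the time marginals of $\Phi(\mu)$ have densities $f^\mu_t$, and*
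$$\|f^\mu_t-f_t\|_1\le C\int_0^t\|G_{t'}\|_q\,dt'. \tag{6.2}$$
*For every observable $\varphi$,*
$$\big|\Phi(\mu)(\varphi)-\pi(\varphi)-(\mu-\pi)(D\varphi)\big|\le C|\varphi|\,\epsilon^q. \tag{6.3}$$
*Moreover, there is a coupling $(Z,\bar Z)$ of $\Phi(\mu)$ and $\pi$ under which the mean of $1\wedge\sup_t|Z_t-\bar Z_t|$ is at most $C\epsilon$.*

**Proof:** Condition on the earlier paths. The flow $\Theta^\mu_t$ of the field $E_\mu$ is defined up to time one on an open set $O$ of full $f_0$-measure. It is injective and preserves volume. Hence
$$\|f_t^\mu\|_\infty\le\|f_0\|_\infty,\qquad \|f_t^\mu\|_2=\|f_0\|_2=\|f_t\|_2. \tag{6.4}$$
This is where the absence of feedback is used: the initial state of the new particle is independent of the field in which it moves.

Put $g=f^\mu-f$. Let $\psi$ be a compactly supported $C^1$ function which is constant along the characteristics of $f$. Its derivative along the flow $\Theta^\mu$ is $G\cdot\nabla_v\psi$. Thus
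$$\langle g_t,\psi_t\rangle=\int_0^t\langle f_{t'}+g_{t'},\,G_{t'}\cdot\nabla_v\psi_{t'}\rangle\,dt'. \tag{6.5}$$
The same differentiation for $\psi=f$, together with volume preservation, gives
$$\|g_t\|_1=2\int(g_t)_+\le2\int_O|f_0-f_t\circ\Theta^\mu_t|\le2\int_0^t\|G_{t'}\cdot\nabla_vf_{t'}\|_1\,dt'.$$
This proves (6.2).

Let $q'=q/(q-1)>2$ and $\mathcal B=\sup_t\|g_t\|_2^2$. Since $g$ is bounded, $\|g_t\|_{q'}\le C\mathcal B^{1/q'}$. If $\psi$ is supported in a fixed compact set, the contribution of $g$ to the right side of (6.5) is therefore at most $C\|\nabla_v\psi\|_\infty\,\epsilon\,\mathcal B^{1/q'}$.

For $\psi=f$, the contribution of $f$ vanishes, because $G$ does not depend on $v$. Moreover $\|g_t\|_2^2=-2\langle g_t,f_t\rangle$ by (6.4). Hence $\mathcal B\le C\epsilon\mathcal B^{1/q'}$, which means that $\mathcal B\le C\epsilon^q$. The contribution of $g$ in (6.5) is thus at most $C\|\nabla_v\psi\|_\infty\,\epsilon^q$.

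Let $\vartheta_0$ be a compactly supported cutoff equal to one near the support of $f_0$, and transport it along the characteristics of $f$. As $f\nabla_v\vartheta=0$, (6.5) gives
$$\langle f_t^\mu,1-\vartheta_t\rangle\le C\epsilon^q .$$
Now apply (6.5) to $\psi_{t'}=\vartheta_{t'}\cdot(b\circ\Theta_{t',t})$. After an integration by parts in $v$, the contribution of $f$ is $(\mu-\pi)(D\varphi)$ for $\varphi(\omega)=b(\omega_t)$. This proves (6.3) for such an observable. The general case follows by integration against $\nu$.

Finally, start $Z$ and $\bar Z$ from the same point. Until their distance reaches one, $Z$ stays in a fixed compact set $\mathscr K$. Since $E_\pi$ is Lipschitz, Gronwall's lemma gives
$$1\wedge\sup_t|Z_t-\bar Z_t|\le C\int_0^1|G_t(X_t)|\,1_{\mathscr K}(Z_t)\,dt .$$
By (6.4), the mean of the right side is at most $C\epsilon$. ∎

**Proof of Theorem 2.2:** As in [1], let $\mathbb S$ be the averaging operator on sequences, $\mathbb S_n(a)=(n+1)^{-1}\sum_{p\le n}a_p$. For $0<\gamma<1$, it multiplies a bound of the form $(n+1)^{-\gamma}$ by at most $(1-\gamma)^{-1}$.

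Let $G^n=E_{\eta_{n-1}}-E_\pi$, and let $f^p_t$ be the conditional density of $Z^p_t$ given the earlier paths. For $n\ge1$,
$$G^n_t(x)=\frac1n\sum_{p<n}\big(K(x-X^p_t)-K*f^p_t(x)\big)+\frac1n\sum_{p<n}K*(f^p_t-f_t)(x).$$
For fixed $(t,x)$, the terms of the first sum are martingale differences. The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum Y_p|^q\le2\sum\mathbb E|Y_p|^q$ for martingale differences and $1\le q\le2$. We integrate it in $x$. For the second sum, we use Young's inequality and (6.2). The functions $y_n(t)=\mathbb E\|G^n_t\|_q^q$ then satisfy
$$y_n(t)\le C(n+1)^{1-q}+\frac Cn\sum_{p<n}\int_0^ty_p(t')\,dt',\qquad y_0\le C .$$
By induction on $n$, we have $y_n(t)\le C(n+1)^{1-q}\exp(C't)$ for a sufficiently large constant $C'$. Thus
$$\sup_{t\le1}\mathbb E\|G^n_t\|_q^q\le C(n+1)^{1-q}. \tag{6.6}$$

Put $\Delta_n=\eta_n-\pi$ and $\mathsf m_p=\delta_{Z^p}-\Phi(\eta_{p-1})$. By (6.3) and (6.6),
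$$\Delta_n(\varphi)=\mathbb S_n\big(\mathsf m(\varphi)\big)+\mathbb S_n\big(\Delta(D\varphi)\big)+\Xi_n(\varphi),\qquad \mathbb E|\Xi_n(\varphi)|\le C|\varphi|(n+1)^{1-q}.$$
The remainder includes the boundary term $(\Delta_{-1}-\Delta_n)(D\varphi)/(n+1)$. By (6.1), we may iterate this identity indefinitely, and we obtain
$$\mathbb E\Big|\Delta_n(\varphi)-\sum_{l\ge0}\mathbb S_n^{l+1}\big(\mathsf m(D^l\varphi)\big)\Big|\le C|\varphi|(n+1)^{1-q}.$$
The right side is $o(n^{-1/2})$, since $q>3/2$.

The term of index $l$ has $L^2(\mathbb P)$ norm at most $2^l|D^l\varphi|(n+1)^{-1/2}$. By (6.1), it is therefore enough to treat finitely many indices $l$. We have
$$\mathbb S_n^{l+1}(a)=\frac1{n+1}\sum_{p\le n}s_{n,l}(p)\,a_p,\qquad s_{n,l}(p)=\sum_{p\le p_1\le\dots\le p_l\le n}\ \prod_{i=1}^l\frac1{p_i+1}.$$
These weights are bounded by $\big(1+\log\frac{n+1}{p+1}\big)^l$. They converge to $(\log(1/\lambda))^l/l!$ when $p/n\to\lambda\in(0,1)$. By dominated convergence,
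$$\frac1{n+1}\sum_{p\le n}s_{n,k}(p)\,s_{n,l}(p)\longrightarrow\frac1{k!\,l!}\int_0^1\big(\log(1/\lambda)\big)^{k+l}d\lambda=\binom{k+l}{k}.$$

Observables are bounded, and Lipschitz for the uniform distance. The coupling in Lemma 6.1 and (6.6) show that their covariances under $\Phi(\eta_{p-1})$ converge in $L^1(\mathbb P)$ to their covariances under $\pi$.

After multiplication by $\sqrt n$, the truncated expansion is thus a martingale array whose predictable covariances converge in probability to the corresponding truncation of (2.2). Its increments are uniformly bounded by a constant times a power of $\log n$ divided by $\sqrt n$. The martingale central limit theorem [13, Corollary 3.1] and the Cramér–Wold device complete the proof. ∎

## Appendix

### Proof of Lemma 3.3

Let $E$ be a field, continuous in time and smooth in space, with $\sup_t\|E_t\|_{C^1}\le1$. Let $f^E$ be the solution of the linear transport equation with field $E$ and initial value $f_0$. On $[0,1]$, it is supported in a fixed compact set, and
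$$\|f^E_t\|_{C^1}\le C,\qquad \|f^E_t-f_t^{\tilde E}\|_\infty\le C\int_0^t\|E_{t'}-\tilde E_{t'}\|_\infty\,dt' .$$
For densities with this support, $\|K*f_t\|_{C^j}\le C\|K\|_1\|f_t\|_{C^j}$. If $\|K\|_1$ is small, the map $E\mapsto K*f^E$ therefore preserves the $C^1$ bound and is a contraction for the uniform norm. Its iterates, started from zero, converge uniformly.

For $j\ge2$, differentiating the characteristic equations gives
$$\|f^E_t\|_{C^j}\le C_j\Big(1+\int_0^t\|E_{t'}\|_{C^j}\,dt'\Big),$$
where $C_j$ depends only on $f_0$ and on a bound for $E$ in $C^{j-1}$. By induction on $j$ and Gronwall's lemma, the iterates are bounded in every $C^j$. The limit is thus smooth in $(x,v)$, and then in $t$ by the equation.

The difference estimate holds for any two regular solutions, with a constant depending on them. Gronwall's lemma then gives uniqueness. ∎

### Proof of Lemma 5.1

Write $\mathcal A=\mathcal A_\rho(y)$ and $I=\mathcal A^2-\dot\rho\;y\cdot\dot y$. Since $|y\cdot\dot y|\le\mathcal A^2/2$, we have
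$$(1-b/2)\mathcal A^2\le I\le(1+b/2)\mathcal A^2 .$$
A direct computation gives
$$\dot I=(2\rho\dot y-\dot\rho y)\cdot F-\ddot\rho\;y\cdot\dot y .$$
Hence $|\dot I|\le3\sqrt2\,\rho^{1/2}|F|\sqrt I+|\ddot\rho|\,I$. The result follows from Gronwall's lemma applied to $\sqrt I$. ∎

### Proof of Lemma 5.2

Let $\mathsf E:\mathbb R^2\to\mathbb R^m$ be a linear isometry. Choose a smooth loop $(p_1(s),p_2(s))$, equal to $(0,0)$ near $\sigma_0$ and $\sigma_1$, such that
$$\exp\Big(-\int_{\sigma_0}^{\sigma_1}p_2\,p_1'\,ds\Big)\le\kappa .$$
Put
$$P=\begin{pmatrix}I_2&p_1\mathsf E^{T}\\0&I_m\end{pmatrix}\begin{pmatrix}I_2&0\\p_2\mathsf E&I_m\end{pmatrix}.$$
The first block row of $P^{-1}\dot P$ is $(b\,I_2,\ \dot p_1\mathsf E^T)$, where $b=p_2\dot p_1$. The time integral of $b$ does not depend on $w$.

The function $Y=(Y_r,Y_z)=P^{-1}\xi$ satisfies
$$\ddot Y+\rho_0^{-2}\Lambda Y=-2P^{-1}\dot P\,\dot Y-P^{-1}\ddot P\,Y+P^{-1}F .$$
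Set $\phi=\exp(it/\rho_0)$, and introduce the complex amplitudes
$$W_r=\phi^{-1}\big(\rho_0^{1/2}\dot Y_r+i\rho_0^{-1/2}Y_r\big),\qquad W_z=\phi^{-2}\big(\rho_0^{1/2}\dot Y_z+2i\rho_0^{-1/2}Y_z\big).$$
In their derivatives, the terms of order $\rho_0^{-1}$ cancel. We get $|\dot W|\le C(|W|+\rho_0^{1/2})$, with $C$ independent of $\rho_0$ and $w$. Hence $W$ and $\dot W$ are bounded, which proves the first assertion.

We have $2\rho_0^{1/2}\dot Y_r=\phi W_r+\phi^{-1}\overline W_r$ and $2\rho_0^{1/2}\dot Y_z=\phi^2W_z+\phi^{-2}\overline W_z$. It follows that
$$\dot W_r=-bW_r-b\,\phi^{-2}\overline W_r-\dot p_1\mathsf E^T\big(\phi W_z+\phi^{-3}\overline W_z\big)+O(\rho_0^{1/2}).$$
Multiply by $\exp(\int_0^tb)$ and integrate. Each oscillating term is a nonzero power of $\phi$ times a bounded function with bounded derivative. By an integration by parts, it contributes $O(\rho_0)$. The final value of $|W_r|$ is therefore at most $\kappa$ times its initial value, plus $C\rho_0^{1/2}$.

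Since $P$ is the identity near both endpoints, $|W_r|=\mathcal A_{\rho_0}(r)$ there. This proves the second assertion. ∎
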